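# A Short Proof of the Asymptotic Similarity of Robust Permutation Tests in Linear Instrumental Variables Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuvaandorj (2024) states that permutation versions of the Anderson–Rubin (AR), Lagrange multiplier (LM) and conditional likelihood ratio (CLR) tests are uniformly asymptotically similar under heteroskedasticity and arbitrary instrument strength. This paper gives a short, self-contained proof. Once finitely many permutations are held fixed, a single sum of locally dependent variables governs both the observed and the permuted statistics. The rejection probability then follows from the moments of the rank of the observed statistic. For the two AR tests and the CLR test, we obtain the theorem exactly as stated. For the LM test, the published statement is false when there are two or more instruments. We give a counterexample and prove the result under a nondegeneracy condition.

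## 1 Introduction

A test in an instrumental variables (IV) regression should keep its level however weak the instruments are. Tuvaandorj (2024) constructs four permutation tests for this purpose: two AR tests (PAR₁ and PAR₂), an LM test (PLM) and a CLR test (PCLR). The main result of that paper, Theorem 2.2, asserts that their null rejection probabilities converge uniformly to the nominal level when the instruments are merely uncorrelated with the errors.

As described there, the proof has three ingredients. The combinatorial central limit theorem (CLT) of Motoo (1956) handles the permutation distributions. The asymptotic results of Andrews and Guggenberger (2019) are adapted to the permutation setting. The method of Andrews, Cheng and Guggenberger (2020) supplies uniformity.

This paper makes three contributions. First, we condition on the permutations and leave the data random. Each observation then enters a bounded number of summands, and the identity can be treated like any other permutation. One elementary CLT gives the joint limit of everything that appears in the four tests.

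Second, we never study a permutation distribution or a critical value. The $d$-th moment of the normalized rank of the observed statistic is, up to a vanishing error, the probability that it exceeds $d$ permuted statistics. If their joint limit is exchangeable and has no ties, this probability tends to $1/(d+1)$, so the rank is asymptotically uniform. The random critical value of the PCLR test therefore needs no separate treatment. The only limit theorems used without proof are Lévy's continuity theorem, the Cramér–Wold device, the continuous mapping theorem and the method of moments on $[0,1]$.

Third, we correct the assertion about the PLM test, which cannot be proved as printed. Its parameter space contains a distribution under which the 5% test with five instruments has limiting null rejection probability 0.57. We replace the assumption responsible for this. The only sequences lost are those along which both the signal and the noise in the Jacobian estimator vanish.

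**Discussion of the related literature.** Studying a permutation test through the joint law of several permuted statistics goes back to Hoeffding (1952); see Bücher and Kojadinovic (2019) for a general account. Song (2018) conditions on the permutations, and Romano and Tirlea (2022) verify Hoeffding's condition with a CLT for dependency graphs. These two papers are the closest precedents for our first step. Our proof of that CLT is the characteristic function version of the method of Stein (1972), as in Tikhomirov (1980) and Bolthausen (1982).

The second step is related to Canay, Romano and Shaikh (2017), who derive validity from symmetry of the limit, and to Cavaliere and Georgiev (2020), who allow the limiting resampling distribution to be random. The subsequence argument is that of Andrews, Cheng and Guggenberger (2020), and the algebra of the CLR statistic is standard (Moreira, 2003; Mikusheva, 2010). DiCiccio and Romano (2017) and Ai and Niu (2026) study studentized permutation tests in regression, but not the LM and CLR tests considered here.

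Andrews and Guggenberger (2017) recognized that the LM statistic needs a nondegeneracy condition on the Jacobian. Our condition is modelled on theirs. What we add is an example inside the parameter space of Tuvaandorj (2024).

**Organization of the paper.** Section 2 defines the tests and states the results. Section 3 concludes. All proofs are in the Appendix.

## 2 Robust permutation tests

### 2.1 Model setup

The hypothesis is $H_0:\theta=\theta_0$, for a scalar $\theta$, in the model

$$y=Y\theta+X\gamma+u,\qquad Y=W\Gamma+X\Psi+V .$$

Here $y$ and $Y$ are $n$-vectors, $W$ is $n\times k$, and $X$ is $n\times p$ with a first column of ones. The dimensions $k$ and $p$ are fixed. With $M_A=I_n-A(A'A)^{-1}A'$, put

$$Z=M_XW,\qquad \tilde u=M_X(y-Y\theta_0),\qquad \tilde Y=M_XY,\qquad \hat V=M_{[W,X]}Y,$$

$$\hat m=\frac1nZ'\tilde u,\qquad \hat\Sigma=\frac1n\sum_iZ_iZ_i'\tilde u_i^2,\qquad \hat C=\frac1n\sum_iZ_iZ_i'\tilde Y_i\tilde u_i,$$

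$$\hat S=n^{1/2}\hat\Sigma^{-1/2}\hat m,\qquad \hat J=\frac1nZ'Y-\hat C\hat\Sigma^{-1}\hat m .$$

For $s,t\in\mathbb R^k$, define

$$\operatorname{lm}(s,t)=\frac{(s't)^2}{\|t\|^2},\qquad \operatorname{clr}(s,t)=\|s\|^2-\lambda_{\min}\big[(s,t)'(s,t)\big].$$

When $k=1$, we read $\operatorname{lm}(s,t)=s^2$ for all $t$. The three sample statistics are

$$\mathrm{AR}=\|\hat S\|^2,\qquad \mathrm{LM}=\operatorname{lm}(\hat S,\hat\Sigma^{-1/2}\hat J),\qquad \mathrm{CLR}=\operatorname{clr}(\hat S,\hat T),$$

where $\hat T=\hat\kappa\,n^{1/2}\hat\Sigma^{-1/2}\hat J$. To define the scalar $\hat\kappa$, let $\hat\varepsilon_i'$ be the $i$-th row of $M_Z[\tilde u,-\tilde Y]$, and set

$$\hat\Omega=B'\Big[\frac1{kn}\sum_i(Z_i'\hat\Sigma^{-1}Z_i)\,\hat\varepsilon_i\hat\varepsilon_i'\Big]B,\qquad B=\begin{pmatrix}1&0\\-\theta_0&-1\end{pmatrix}.\tag{2.1}$$

Then $\hat\kappa^2=(\theta_0,1)(\hat\Omega^\epsilon)^{-1}(\theta_0,1)'$. Here $\epsilon>0$ is fixed, and $A^\epsilon$ is obtained from $A$ by replacing each eigenvalue $\lambda$ with $\max\{\lambda,\epsilon\lambda_{\max}(A)\}$. Formula (2.1) is (2.12)–(2.15) of Tuvaandorj (2024) with the Kronecker products multiplied out. Any statistic that involves a nonexistent inverse is set to zero.

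### 2.2 Main results

For a permutation $\pi$ of $\{1,\dots,n\}$, let $A_\pi$ denote the matrix whose $i$-th row is row $\pi(i)$ of $A$. Put $Z^\pi=M_XW_\pi$ and

$$\hat m^\pi=\frac1nZ'\tilde u_\pi,\qquad \hat\Sigma^\pi=\frac1n\sum_iZ_iZ_i'\tilde u_{\pi(i)}^2,\qquad \hat C^\pi=\frac1n\sum_iZ_iZ_i'\hat V_{\pi(i)}\tilde u_{\pi(i)},$$

$$\hat S^\pi=n^{1/2}(\hat\Sigma^\pi)^{-1/2}\hat m^\pi,\qquad \hat J^\pi=\frac1nZ'(Y+\hat V_\pi)-\hat C^\pi(\hat\Sigma^\pi)^{-1}\hat m^\pi .$$

The original definition of $\hat J^\pi$ has $Y-\hat V+\hat V_\pi$ in place of $Y+\hat V_\pi$. The two agree because $Z'\hat V=0$. Each test pairs a sample statistic $R$ with a permuted statistic $R^\pi$:

| Test | $R$ | $R^\pi$ |
|---|---|---|
| PAR₁ | AR | $\tilde u'Z^\pi\big(\sum_iZ_i^\pi Z_i^{\pi\prime}\tilde u_i^2\big)^{-1}Z^{\pi\prime}\tilde u$ |
| PAR₂ | AR | $\Vert\hat S^\pi\Vert^2$ |
| PLM | LM | $\operatorname{lm}\big(\hat S^\pi,(\hat\Sigma^\pi)^{-1/2}\hat J^\pi\big)$ |
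| PCLR | CLR | $\operatorname{clr}(\hat S^\pi,\hat T)$ |

Let $\pi_1$ be the identity, and let $\pi_2,\pi_3,\dots$ be i.i.d. uniform permutations, independent of the data. For $\alpha\in(0,1)$, let $r=N-\lfloor N\alpha\rfloor$, and let $R_{(r)}$ be the $r$-th smallest of $R^{\pi_1},\dots,R^{\pi_N}$. The test $\phi_n$ equals 1 if $R>R_{(r)}$ and 0 if $R<R_{(r)}$. At equality it takes a value in $[0,1]$ that plays no role below.

Let $P$ be the law of $\omega_i=(W_i',X_i',u_i,V_i)'$. Define

$$z_i=W_i-\mathrm E_P[W_iX_i'](\mathrm E_P[X_iX_i'])^{-1}X_i,$$

$$Q_P=\mathrm E_P[z_iz_i'],\qquad \Sigma_P=\mathrm E_P[z_iz_i'u_i^2],\qquad C_P=\mathrm E_P[z_iz_i'u_iV_i],\qquad \sigma_P^2=\mathrm E_P[u_i^2].$$

**Assumption 1.** For constants $\delta,\delta_1>0$ and $M_0<\infty$:

- (a) the $\omega_i$ are i.i.d. with law $P$;
- (b) $\mathrm E_P[u_i(W_i',X_i')]=0$;
- (c) $\mathrm E_P\|(W_i',X_i',u_i)'\|^{4+\delta}<M_0$;
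- (d) $\mathrm E_P[(W_i',X_i')'(W_i',X_i')]$, $Q_P$, $\Sigma_P$ and $\sigma_P^2$ have smallest eigenvalue at least $\delta_1$;
- (e) $\mathrm E_P[V_i(W_i',X_i')]=0$;
- (f) $\mathrm E_P|V_i|^{4+\delta}<M_0$;
- (g) $\mathrm E_P[V_i^2]-(\mathrm E_P[u_iV_i])^2/\sigma_P^2\ge\delta_1$.

This is Assumption 2 of Tuvaandorj (2024), with the same lettering. The main text of that paper does not define $\Sigma_P$, but its Proposition 2.3 uses it as the asymptotic variance of $n^{1/2}\hat m$, as we do. For the PLM test we replace (g) by the following condition.

**Assumption 2.** For a constant $\delta_2>0$,

$$n\|\Gamma\|^2+\operatorname{tr}\Lambda_P\ge\delta_2,\qquad\text{where }\ \Lambda_P=\mathrm E_P[z_iz_i'V_i^2]-C_P\Sigma_P^{-1}C_P .$$

The statistics do not depend on $\gamma$ or $\Psi$, so a parameter space is a set of pairs $(P,\Gamma)$.

**Theorem 2.1** (Asymptotic similarity). *Let $\mathcal P_0$ be the set of all $(P,\Gamma)$ that satisfy*

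1. *Assumption 1(a)–(d), for PAR₁ and PAR₂;*
2. *Assumption 1(a)–(f), for PCLR;*
3. *Assumption 1(a)–(f) and, if $k\ge2$, Assumption 2, for PLM.*

*Under $H_0$, if $N\to\infty$ as $n\to\infty$, then*

$$\sup_{(P,\Gamma)\in\mathcal P_0}\big|\mathrm E_{P,\Gamma}[\phi_n]-\alpha\big|\to0 .$$

Parts 1 and 2 are the published statements. For PLM, the published statement assumes 1(a)–(g). Part 3 contains it when $k=1$. For $k\ge2$, part 3 dispenses with (g) and covers the following cases.

- All $\Gamma$ with $n^{1/2}\|\Gamma\|$ bounded away from zero. This includes every fixed $\Gamma\neq0$ and every weak instrument sequence $\Gamma=n^{-1/2}c$ with $c\ne0$.
- All $\Gamma$, including zero, if (g) holds conditionally, meaning that $\mathrm E_P[(V_i-cu_i)^2\mid W_i,X_i]\ge\delta_1$ for every scalar $c$. Under conditional homoskedasticity this is (g) itself. To see that it suffices, condition on $(W_i,X_i)$ in each coordinate to get
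$$\operatorname{tr}\Lambda_P=\mathrm E_P\|z_iV_i-C_P\Sigma_P^{-1}z_iu_i\|^2\ge\delta_1\mathrm E_P\|z_i\|^2\ge k\delta_1^2 .$$

What remains of the published statement concerns sequences with $n^{1/2}\Gamma\to0$ and $\Lambda_P\to0$, and there it fails.

**Proposition 2.2** (Assumption 1(g) is not sufficient). *Let $k\ge2$, $X_i=1$ and $\Gamma=0$. Let $D_i\sim\mathrm{Bernoulli}(1/2)$, $\xi_i\sim N(0,I_k)$ and $\eta_i\sim N(0,1)$ be independent, and put*

$$W_i=D_i\xi_i,\qquad V_i=(1-D_i)\eta_i,\qquad u_i=2D_i-1+V_i .$$

*Then Assumption 1(a)–(g) holds with $\delta_1=1/3$, any $\delta$, and $M_0$ large enough. Under $H_0$, as $n,N\to\infty$, the PLM test satisfies*

$$\mathrm E[\phi_n]\to\Pr[\chi^2_k>c_{1-\alpha}]>\alpha,$$

*where $c_{1-\alpha}$ is the $1-\alpha$ quantile of $\chi_1^2$.*

For $\alpha=0.05$, the limit is about 0.15 when $k=2$ and 0.57 when $k=5$. The reason is that (g) keeps the *permuted* Jacobian $\hat J^\pi$ away from zero but does not do the same for the *sample* Jacobian $\hat J$. In the example, $\hat J$ is exactly parallel to $\hat m$, so LM equals AR.

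## 3 Conclusion

With the permutations held fixed, all four tests are governed by one Gaussian limit, and their similarity follows from the exchangeability of the limiting statistics. The PAR and PCLR tests are valid on the parameter spaces originally given for them. The PLM test also needs the sample Jacobian to be nondegenerate, which under heteroskedasticity does not follow from nonsingularity of the error covariance matrix.

## Appendix: Proofs

We write $\Rightarrow$ for convergence in distribution. Put $R_1=R$ and $R_l=R^{\pi_l}$ for $l\ge2$.

### A.1 Two elementary lemmas

**Lemma A.1** (Ranks). *Suppose that $N\to\infty$ and that $(R_1,\dots,R_d)\Rightarrow(L_1,\dots,L_d)$ for every fixed $d$. Suppose that, given some $\sigma$-field, the $L_l$ are independent with continuous distributions, and that $L_2,L_3,\dots$ share the conditional distribution function $F$. Let $U=F(L_1)$. If $\Pr[U=1-\alpha]=0$, then*

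$$\mathrm E[\phi_n]\to\Pr[U>1-\alpha].$$

*In particular, if $L_1$ also has conditional distribution function $F$, then $U$ is uniform and the limit is $\alpha$.*

*Proof.* Let $U_n^-$ and $U_n^+$ be the proportions of $l\in\{2,\dots,N\}$ with $R_l<R_1$ and with $R_l\le R_1$, respectively. Whatever the value of $R^{\pi_1}$,

$$1\Big(U_n^-\ge\frac r{N-1}\Big)\le\phi_n\le1\Big(U_n^+\ge\frac{r-1}{N-1}\Big).$$

Both thresholds tend to $1-\alpha$.

Expand $(U_n^-)^d$ as an average over $d$-tuples of indices. A fraction $O(1/N)$ of the tuples have a repeated index, and $R_2,R_3,\dots$ are i.i.d. given the data. Since the $L_l$ have no ties,

$$\mathrm E[(U_n^-)^d]=\Pr\Big[\max_{2\le l\le d+1}R_l<R_1\Big]+O(1/N)\to\Pr\Big[\max_{2\le l\le d+1}L_l<L_1\Big]=\mathrm E[U^d].$$

The same limit holds for $U_n^+$. These variables lie in $[0,1]$, so $U_n^\pm\Rightarrow U$. Taking expectations in the first display completes the proof. ∎

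Call a triangular array $x_1,\dots,x_n$ *local* if there are nonrandom nonempty sets $I_i\subseteq\{1,\dots,n\}$ and a constant $K$, independent of $n$, such that:

- $x_i$ is a function of $(\omega_j)_{j\in I_i}$;
- each $I_i$ has at most $K$ elements, and each index belongs to at most $K$ of the sets.

Write $j\sim i$ if $I_j$ meets $I_i$. For each $i$ there are at most $K^2$ such $j$, and the other $x_j$ are jointly independent of $x_i$. In particular,

$$\operatorname{Var}\Big(\frac1n\sum_ix_i\Big)\le\frac{K^2}n\max_i\mathrm E[x_i^2].\tag{A.1}$$

**Lemma A.2** (Local arrays). *Let $(x_i)$ be a real local array and let $0<\eta\le1$.*

*(i) If $\mathrm E|x_i|^{1+\eta}$ is uniformly bounded, then $\mathrm E\big|n^{-1}\sum_i(x_i-\mathrm Ex_i)\big|\to0$.*

*(ii) Let $S_n=n^{-1/2}\sum_ix_i$. If $\mathrm Ex_i=0$, $\mathrm E|x_i|^{2+\eta}$ is uniformly bounded, and $\operatorname{Var}S_n\to\tau^2\ge0$, then $S_n\Rightarrow N(0,\tau^2)$.*

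*Proof.* (i) Truncate $x_i$ at $\pm n^{1/4}$. The discarded part has $L^1$ norm $O(n^{-\eta/4})$. By (A.1), the average of the truncated variables has variance $O(n^{-1/2})$.

(ii) Let $v_i=\sum_{j\sim i}x_j$ and $\psi_n(t)=\mathrm E[e^{\mathrm itS_n}]$. The variable $x_i$ is centered and independent of $S_n-n^{-1/2}v_i$. Moreover, $|1-e^{-\mathrm ia}-\mathrm ia|\le2|a|^{1+\eta}$ for real $a$, and $\mathrm E[|x_i||v_i|^{1+\eta}]$ is bounded by Hölder's inequality. Hence

$$\begin{aligned}\psi_n'(t)&=\mathrm i\,n^{-1/2}\sum_i\mathrm E\big[x_ie^{\mathrm itS_n}\big(1-e^{-\mathrm itn^{-1/2}v_i}\big)\big]\\&=-t\,\mathrm E\Big[e^{\mathrm itS_n}\,\frac1n\sum_ix_iv_i\Big]+O\big(|t|^{1+\eta}n^{-\eta/2}\big).\end{aligned}$$

The array $(x_iv_i)$ is local, with constant $K^3$, and has bounded moments of order $1+\eta/2$. Its average has mean $\operatorname{Var}S_n$, so it converges to $\tau^2$ in $L^1$ by (i). Thus the derivative of $e^{\tau^2t^2/2}\psi_n(t)$ tends to zero uniformly on compact sets. Since $\psi_n(0)=1$, we get $\psi_n(t)\to e^{-\tau^2t^2/2}$. ∎

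### A.2 The joint limit

Assume $H_0$, and let $(P_n,\Gamma_n)$ satisfy Assumption 1(a)–(f). Suppose that all moments of $\omega_i$ up to order four converge and that

$$\rho_n\equiv(1+n^{1/2}\|\Gamma_n\|)^{-1}\to\rho,\qquad \rho_nn^{1/2}\Gamma_n\to g,\qquad\text{so that }\rho+\|g\|=1 .$$

All these quantities are bounded, so every subsequence has a further subsequence of this kind. Write $Q,\Sigma,\sigma^2,\Lambda$ for the limits of $Q_{P_n},\Sigma_{P_n},\sigma^2_{P_n},\Lambda_{P_n}$.

Let $w_i=W_i-\mathrm EW_i$, $e_i=(u_i,V_i)'$ and $\tilde V=M_XV$. Because $X_i$ contains a constant, $z_i$, $w_i$ and $e_i$ have mean zero. They are linear in $\omega_i$ with convergent coefficients. Define

$$h_{ij}=\begin{pmatrix}z_iu_j\\z_iV_j\\w_ju_i\end{pmatrix},\qquad x_{il}=h_{i,\pi_l(i)},\qquad \hat x_{il}=\begin{pmatrix}Z_i\tilde u_{\pi_l(i)}\\Z_i\hat V_{\pi_l(i)}\\Z_i^{\pi_l}\tilde u_i\end{pmatrix}.$$

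For $l=1$, delete the third block of $x_{i1}$ and $\hat x_{i1}$, and replace $\hat V$ by $\tilde V$. Let $H_1=\lim\mathrm E[x_{11}x_{11}']$, and let $H_l=\lim\mathrm E[h_{12}h_{12}']$ for $l\ge2$.

**Lemma A.3.** *For every fixed $d$,*

$$\Big(n^{-1/2}\sum_i\hat x_{il}\Big)_{l\le d}\Rightarrow(G_l)_{l\le d},\qquad \frac1n\sum_i\hat x_{il}\hat x_{il}'\overset p\to H_l,$$

*where the $G_l\sim N(0,H_l)$ are independent. In addition, $n^{-1}Z'Z\overset p\to Q$, $n^{-1}\sum_i\|Z_i\|^3|\tilde u_i|=O_p(1)$, and $\hat\kappa\overset p\to\kappa$ for a constant $\kappa\in(0,\infty)$.*

*Proof.* **Step 1: fixing the permutations.** Let $\nu$ count the pairs $(i,l)\neq(j,l')$, with $l,l'\le d$, for which

$$\{i,\pi_l(i)\}=\{j,\pi_{l'}(j)\}.$$

This can happen in two ways:

- $j=i$, $l\ne l'$ and $\pi_l(i)=\pi_{l'}(i)$;
- $j=\pi_l(i)\ne i$ and $\pi_{l'}(j)=i$.

For given $(i,l,l')$, each has probability at most $1/n$. So $\mathrm E\nu\le2d^2$ and $\Pr[\nu>n^{1/2}]\to0$.

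It therefore suffices to prove the lemma along every *nonrandom* sequence of tuples $(\pi_1,\dots,\pi_d)$ with $\pi_1$ the identity and $\nu\le n^{1/2}$. Indeed, for any bounded continuous test function, we may apply that result to the tuple with the largest error at each $n$, and then average over the tuples. Fix such a sequence. Comparison with $l'=1$ shows that each $\pi_l$ with $l\ge2$ has at most $n^{1/2}$ fixed points.

**Step 2: the limit for $x_{il}$.** Integrating out either $\omega_i$ or $\omega_j$ turns $h_{ij}$ into zero. For $i\ne j$ this holds because $z_i,w_i,e_i$ are centered. For $i=j$ it holds by Assumption 1(b) and (e). Hence $h_{ij}$ is centered, and it is uncorrelated with $h_{i'j'}$ unless $\{i,j\}=\{i',j'\}$.

The covariance matrix of $(n^{-1/2}\sum_ix_{il})_{l\le d}$ is therefore

$$\operatorname{diag}(H_1,\dots,H_d)+o(1)+O(\nu/n).$$

Any linear combination of the coordinates of $x_{i1},\dots,x_{id}$ is local, with $I_i=\{\pi_1(i),\dots,\pi_d(i)\}$ and $K=d$. By the Cauchy–Schwarz inequality, it has bounded moments of order $2+\delta/2$. Lemma A.2(ii) and the Cramér–Wold device give the Gaussian limit for the $x_{il}$. Lemma A.2(i) gives $n^{-1}\sum_ix_{il}x_{il}'\overset p\to H_l$.

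**Step 3: passing to $\hat x_{il}$.** For $2\le l\le d$, consider the arrays

$$z_iX_i',\qquad e_i(W_i',X_i'),\qquad z_i(W_{\pi_l(i)}',X_{\pi_l(i)}'),\qquad e_{\pi_l(i)}X_i',\qquad w_{\pi_l(i)}X_i' .\tag{A.2}$$

They are local, have bounded second moments, and are centered except at no more than $n^{1/2}$ fixed points. By (A.1), their averages are $O_p(n^{-1/2})$.

The Gram matrix of $[W,X]$, divided by $n$, has a nonsingular limit. It follows that the least squares coefficients of $z$, $e$ and $w_{\pi_l}$ on $X$, and of $e$ on $[W,X]$, are $O_p(n^{-1/2})$. The residuals of these regressions are $Z$, $[\tilde u,\tilde V]$, $Z^{\pi_l}$ and $[M_Z\tilde u,\hat V]$, respectively. So each coordinate of $\hat x_{il}$ has the form

$$(f_i-\hat\beta'q_i)(f_i^*-\hat\beta^{*\prime}q_i^*).$$

Here $f_if_i^*$ is the corresponding coordinate of $x_{il}$, the vectors $q_i,q_i^*$ are regressors, and $\hat\beta,\hat\beta^*=O_p(n^{-1/2})$. The cross products $f_iq_i^*$ and $f_i^*q_i$ appear in (A.2), and the average of $q_iq_i^{*\prime}$ is $O_p(1)$. Multiplying out gives

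$$n^{-1/2}\sum_i(\hat x_{il}-x_{il})=O_p(n^{-1/2}).$$

The same expansion gives $\|\hat x_{il}-x_{il}\|\le O_p(n^{-1/2})(\|\omega_i\|^2+\|\omega_{\pi_l(i)}\|^2)$, with a factor common to all $i$. Thus $n^{-1}\sum_i\|\hat x_{il}-x_{il}\|^2\overset p\to0$, and both limits in Step 2 carry over to $\hat x_{il}$.

**Step 4: the remaining claims.** By Step 3, $Z_i$, $\tilde u_i$ and $\hat\varepsilon_i$ are within $O_p(n^{-1/2})\|\omega_i\|$ of $z_i$, $u_i$ and $(u_i,-V_i)'$. With Lemma A.2(i), this gives the two claims about $Z$. It also shows that the bracket in (2.1) converges in probability to

$$k^{-1}\lim\mathrm E\big[(z_i'\Sigma^{-1}z_i)\,(u_i,-V_i)'(u_i,-V_i)\big].$$

This matrix is positive semidefinite, and its first entry is $k^{-1}\operatorname{tr}(\Sigma^{-1}\Sigma)=1$. As $B$ is invertible, $\hat\Omega$ has a nonzero positive semidefinite limit. The map

$$A\mapsto A^\epsilon=\epsilon\lambda_{\max}(A)I+\big(A-\epsilon\lambda_{\max}(A)I\big)_+$$

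is continuous and sends that limit to a positive definite matrix. Hence $\hat\kappa\overset p\to\kappa\in(0,\infty)$. ∎

We now read off the limits of the scores and Jacobians. Call the blocks of $G_l$ by the names $a_l$, $b_l$ and, for $l\ge2$, $c_l$. Let $\Sigma_l=\operatorname{Var}a_l$. Then $\Sigma_1=\Sigma$ and $\Sigma_l=\sigma^2Q$ for $l\geq2$, and both are nonsingular. Put

$$s_l=\Sigma_l^{-1/2}a_l,\qquad \zeta_l=b_l-\operatorname{Cov}(b_l,a_l)\Sigma_l^{-1}a_l .$$

The Gaussian vectors $s_1,\zeta_1,s_2,\zeta_2,\dots$ are independent, with $s_l\sim N(0,I_k)$ and $\operatorname{Var}\zeta_1=\Lambda$.

Since $\tilde Y=Z\Gamma_n+\tilde V$,

$$n^{-1/2}Z'Y=\frac{Z'Z}n\,n^{1/2}\Gamma_n+n^{-1/2}Z'\tilde V,\qquad \hat C=\frac1n\sum_iZ_iZ_i'\tilde V_i\tilde u_i+O_p(\|\Gamma_n\|).$$

The last term is negligible after multiplication by $\rho_n$, because $\rho_n\|\Gamma_n\|\le n^{-1/2}$. Let $(\hat S_l,\hat\Sigma_l,\hat J_l)$ denote the sample quantities for $l=1$, and those computed with $\pi_l$ for $l\ge2$. By Lemma A.3, jointly over $l\le d$,

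$$\big(\hat S_l,\ \rho_nn^{1/2}\hat\Sigma_l^{-1/2}\hat J_l\big)\Rightarrow(s_l,t_l),\qquad t_l=\begin{cases}\Sigma^{-1/2}(Qg+\rho\zeta_1),&l=1,\\[2pt]\Sigma_l^{-1/2}\big(Qg+\rho(b_1+\zeta_l)\big),&l\ge2.\end{cases}\tag{A.3}$$

### A.3 Proof of Theorem 2.1

If the theorem failed, $\mathrm E[\phi_n]$ would stay away from $\alpha$ along a subsequence of parameters in $\mathcal P_0$, which we may take to be as in Section A.2. For the AR tests, we first set $V=0$. This changes none of their statistics and makes Assumption 1(e) and (f) hold. By Lemma A.1, it is enough to show that the $R_l$ converge jointly to variables $L_l$ that are conditionally i.i.d. with a continuous distribution.

**PAR₁ and PAR₂.** For both tests, $L_1=\|s_1\|^2$. For $l\ge2$, we have $L_l=\|s_l\|^2$ for PAR₂ and $L_l=c_l'(\operatorname{Var}c_l)^{-1}c_l$ for PAR₁. The inverse exists because $\operatorname{Var}c_l=\sigma^2\lim\mathrm E[w_iw_i']\succeq\sigma^2Q$. In both cases the $L_l$ are i.i.d. $\chi^2_k$.

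**PLM.** For $k=1$ this test is PAR₂, so let $k\ge2$. If $g\ne0$, each $t_l$ has nonzero mean. If $g=0$, then $\rho=1$ and $n^{1/2}\Gamma_n\to0$, so $\Lambda\ne0$ by Assumption 2. Each $t_l$ then has nonzero variance, because $\operatorname{Var}\zeta_1=\Lambda$ and $\operatorname{Var}(b_1+\zeta_l)\succeq\operatorname{Var}b_1\succeq\Lambda$ for $l\geq2$. In either case the Gaussian vector $t_l$ is almost surely nonzero.

For $t\ne0$, the function $\operatorname{lm}(s,t)$ is continuous and invariant to the scale of $t$. So (A.3) gives $L_l=\operatorname{lm}(s_l,t_l)$. Since $s_l\sim N(0,I_k)$ is independent of $(t_l,L_1,\dots,L_{l-1})$, the $L_l$ are i.i.d. $\chi_1^2$.

**PCLR.** The characteristic equation of $(s,t)'(s,t)$ shows that $x=\operatorname{clr}(s,t)$, which lies in $[0,\|s\|^2]$, satisfies

$$x\|t\|^2-(s't)^2=x(\|s\|^2-x).\tag{A.4}$$

By (A.3) and Lemma A.3, $\rho_n\hat T\Rightarrow\kappa t_1$ jointly with the $\hat S_l$.

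Suppose that $\rho>0$. By continuity, $L_l=\operatorname{clr}(s_l,\kappa t_1/\rho)$, and these variables are i.i.d. given $t_1$. Their conditional distribution has no atoms. Indeed, for fixed $(x,t)\ne(0,0)$ with $x\ge0$, equation (A.4) confines $s$ to the zero set of a nonzero polynomial. The remaining case is covered by $\operatorname{clr}(s,0)=\|s\|^2$.

Suppose that $\rho=0$. Then $t_1=\Sigma^{-1/2}Qg$ is a nonzero constant, and $\|\hat T\|\overset p\to\infty$. Dividing (A.4) by $\|t\|^2$ gives

$$0\le\operatorname{clr}(s,t)-\operatorname{lm}(s,t)\le\|s\|^4/\|t\|^2 .$$

Hence $L_l=\operatorname{lm}(s_l,t_1)$, and these variables are i.i.d. $\chi_1^2$. ∎

### A.4 Proof of Proposition 2.2

All moments are finite. We have $\mathrm EW_i=0$, $\mathrm Eu_i=\mathrm EV_i=0$, $W_iu_i=W_i$ and $W_iV_i=0$. Also,

$$Q_P=\Sigma_P=\tfrac12I_k,\qquad \sigma_P^2=\tfrac32,\qquad \mathrm E[V_i^2]=\mathrm E[u_iV_i]=\tfrac12 .$$

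So Assumption 1 holds, and the left side of (g) equals $1/3$.

Let bars denote sample means. The following holds with probability tending to one. Because $u_i=1$ whenever $W_i\ne0$,

$$\hat m=\frac1n\sum_iW_i\tilde u_i=(1-\bar u)\bar W\ne0 .$$

By definition,

$$\hat J=\frac1n\sum_iZ_i\tilde Y_i\big(1-\tilde u_iZ_i'\hat\Sigma^{-1}\hat m\big).$$

The right side vanishes when $\tilde Y$ is replaced by $\tilde u$. We may therefore replace $\tilde Y_i=V_i-\bar V$ by

$$f_i=V_i-\bar V+\frac{\bar V}{1-\bar u}\,\tilde u_i .$$

Now $f_i=0$ when $D_i=1$, while $Z_i=-\bar W$ when $D_i=0$. Since $\sum_if_i=0$, it follows that

$$\hat J=-\Big(\frac1n\sum_if_i\tilde u_i\Big)\big(\bar W'\hat\Sigma^{-1}\bar W\big)\,\hat m .$$

The first factor converges in probability to $\mathrm E[u_iV_i]=1/2$, and the second is positive. Thus $\hat J$ is a nonzero multiple of $\hat m$, and $\mathrm{LM}=\|\hat S\|^2$.

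In (A.3) we have $g=0$, $\rho=1$, $b_1=0$, and $\operatorname{Var}\zeta_l=I_k/6$ for $l\ge2$. The joint limit of the $R_l$ therefore consists of independent variables, with $L_1=\|s_1\|^2\sim\chi_k^2$ and $L_l=\operatorname{lm}(s_l,t_l)\sim\chi_1^2$ for $l\ge2$. Lemma A.1, with $F$ the $\chi^2_1$ distribution function, gives

$$\mathrm E[\phi_n]\to\Pr[F(L_1)>1-\alpha]=\Pr[\chi_k^2>c_{1-\alpha}].\qquad∎$$
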